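# Cluster Explanation via Polyhedral Tilings of Near-Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polyhedral description explains a clustering by giving one polyhedron per cluster. The polyhedra only have to agree with the data, so a new point may fall into none of them, or into several. For clusters defined by $K$ centers, the Voronoi diagram has neither defect, but it can need $K(K-1)$ half-spaces in $\mathbb R^3$ and can have $\Theta(K^{\lceil m/2\rceil})$ faces in $\mathbb R^m$. In this paper we ask how many half-spaces are needed if the polyhedra must tile space and send every point to a center that is nearest up to a factor $1+\varepsilon$. We show that $K\,(m\log K/\varepsilon)^{O(m)}$ always suffice, and that in fixed dimension the total number of faces can also be made near-linear. Thus every point set has an approximate Voronoi diagram of near-linear complexity with exactly one convex cell per site. The construction randomly perturbs the squared Euclidean distance at all scales at once. Exponential dependence on $m$ is necessary. If only the $K$-means cost has to be controlled, then $K^{1+\gamma}$ half-spaces give a polylogarithmic approximation in every dimension, for any fixed $\gamma>0$.

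## 1 Introduction

The output of a clustering algorithm is often used long after the algorithm has run. Customer segments or patient subgroups are summarized by a few rules, and the rules are then applied to cases that were not in the original data. For this use a summary should be short, and it should give every new case one sensible label.

Lawless and Günlük [19] proposed explaining each cluster by a single polyhedron built from few half-spaces. A data point is correctly explained if it lies in the polyhedron of its own cluster and in no other. Away from the data, their polyhedra may overlap or leave gaps. They observe that partitioning the whole feature space can make descriptions more complicated, and they leave the extension of the polyhedra to new data as future work.

This paper asks how many half-spaces such a partition requires. We consider clusterings defined by centers, such as the $K$-means clusterings used in [19]. The obvious partition is the Voronoi diagram. It has linear size in the plane, but already in $\mathbb R^3$ every two of its cells can share a facet [8]. Its cells also cannot be simplified one at a time. Whatever one cell gives up must be taken by its neighbors, and they must remain convex.

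We show that in every fixed dimension this complexity almost disappears once near-ties between centers may be broken either way. The number of polyhedra stays at $K$, and nothing is assumed about the positions of the centers.

### 1.1 Related Work

Earlier work falls into two groups: interpretable clustering, and the simplification of Voronoi diagrams.

In the first group, the standard model that partitions space is the axis-parallel decision tree with $K$ leaves [7]. Each leaf needs at most $2m$ half-spaces, but the $K$-means cost can grow by a large factor. In the worst case this factor is $\Omega(K)$ [13] and $O(K\log\log K)$ [14], and in fixed dimension it is $K^{1-2/m}$ up to logarithms [6]. Multi-polytope machines [20] use more general half-spaces, found by mixed-integer optimization. Bai et al. [3] represent each cluster of an optimal clustering by a polytope inside its Voronoi cell and a short list of exceptions. Their polytopes leave gaps.

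In the second group, the worst-case number of faces of an exact Voronoi diagram is $\Theta(K^{\lceil m/2\rceil})$ [18, 24]. Better bounds hold for random sites [10], for sites of small spread in $\mathbb R^3$ [12], and after new sites are added [4]. Closest to our result are the approximate Voronoi diagrams of Har-Peled [15] and of Arya, Malamatos and Mount [1]. They have near-linear or linear size and the same distance guarantee as ours. However, the region of a site is a union of many pieces and is generally not convex, so it is not a polyhedral description. A single Voronoi cell can be approximated with few half-spaces [2], but such approximations do not fit together. For $m\ge3$ and constant $\varepsilon$, we know of no earlier subquadratic bound with one convex cell per site.

Our proof borrows several tools. The tilings are Bregman Voronoi diagrams, as defined by Boissonnat, Nielsen and Nock [5]. The counting argument is in the spirit of the isolation lemma [22] and of the shadow bound of Kelner and Spielman [17]. From differential privacy we take the stability of Laplace noise under shifts [9] and the idea of placing noise on paths of a tree [23].

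### 1.2 Main Contributions

- We prove that any $K$ centers in $\mathbb R^m$ have a $(1+\varepsilon)$-approximate Voronoi diagram with exactly $K$ convex cells and $K(m\log K/\varepsilon)^{O(m)}$ half-spaces. For fixed $m$ and $\varepsilon$, the total number of faces can be made $K\operatorname{polylog}K$.
- We show that $\varepsilon^{-\Omega(m)}$ half-spaces per cell can be necessary, and that in high dimension no constant distance guarantee allows $o(K^2)$ half-spaces.
- We deduce that, in fixed dimension, every optimal $K$-means clustering is explained with any fixed accuracy below 100% by a tiling of near-linear size.
- In arbitrary dimension, we obtain tilings with $K^{1+\gamma}$ half-spaces whose $K$-means cost is within a factor $(\log K)^{O(1/\gamma)}$ of optimal.

Section 2 defines the problem and states the bounds. Section 3 gives the construction, and Section 4 applies it to $K$-means. The proofs are collected in the Appendix.

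## 2 Problem Formulation

We are given distinct centers $c_1,\dots,c_K\in\mathbb R^m$, where $K\ge3$ and $m\ge2$. We write $\|\cdot\|$ for the Euclidean or operator norm, $B(x,r)$ for a closed ball, and $\log$ for $\log_2$. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

**Definition 1 ($\varepsilon$-description).** A *tiling* is a list of polyhedra $P_1,\dots,P_K$ that cover $\mathbb R^m$ and have pairwise disjoint interiors. Its *size* is the sum over $k$ of the number of half-spaces defining $P_k$. A tiling is an *$\varepsilon$-description* of the centers if
$$\|x-c_k\|\le(1+\varepsilon)\min_l\|x-c_l\|\qquad\text{for all }k\text{ and all }x\in P_k .$$

The complexity measure of [19] also counts nonzero coefficients, so it is at most $m+1$ times the size. Unlike [19], we allow arbitrary real coefficients. An $\varepsilon$-description depends only on the centers, and on every dataset it preserves their $K$-means cost up to a factor $(1+\varepsilon)^2$.

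**Theorem 2.1.** *Let $0<\varepsilon\le1$ and $L=\varepsilon^{-1}\log^4K$. Any $K$ centers in $\mathbb R^m$ have*

*(a) an $\varepsilon$-description of size at most $m^{O(m)}KL^m\log L$, and*

*(b) an $\varepsilon$-description whose polyhedra have $O_m(KL^m\log L)$ faces of all dimensions in total.*

Neither bound depends on the ratio between the largest and smallest distances among the centers. The next result shows that the dimension has to appear in the exponent.

**Theorem 2.2.** *(a) Let $m\ge4$, $0<\varepsilon\le1/64$ and*
$$Q=\min\left\{\lfloor K/2\rfloor,\ \left\lfloor(64\varepsilon)^{-(\lfloor m/2\rfloor-1)/2}\right\rfloor\right\}.$$
*There are $K$ centers in $\mathbb R^m$ whose $\varepsilon$-descriptions all have size at least $KQ/2$.*

*(b) For every $\varepsilon>0$, each $\varepsilon$-description of the standard basis of $\mathbb R^K$ has size at least $\binom K2/(2+\varepsilon)^2$.*

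For $\varepsilon=1/256$, part (a) is already quadratic in dimension $2\lceil\log K\rceil$. Part (b) extends the example on overlapping polyhedra in the appendix of [19] to arbitrary half-spaces. If overlaps are allowed, tight clusters around the basis vectors need only one half-space each.

## 3 Random Perturbation for Small Descriptions

For intuition, place $K/2$ centers on each of two skew segments in $\mathbb R^3$. The Voronoi cells are thin slabs, and every slab of one family meets every slab of the other. If the walls between slabs are tilted slightly, most cells become wedges that end before they reach the other family. The tilts must be made at every scale, since otherwise the same problem reappears among the surviving cells. They must also be consistent, so that the cells still tile space.

### 3.1 Tilings from Convex Functions

We obtain consistency by deriving all walls from one function. For a smooth $f:\mathbb R^m\to\mathbb R$, let
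$$(T_yf)(z)=f(z)+\nabla f(z)^T(y-z)$$
be the value at $y$ of the tangent plane at $z$. Given a smooth function $G$, the *score* of center $k$ at $y$ is $S_y(k)=(T_yG)(c_k)$. Scores are affine in $y$, so the sets
$$P_k=\{y: S_y(k)\ge S_y(l)\text{ for all }l\}\tag{1}$$
are polyhedra. They form the Bregman Voronoi diagram of $G$ [5]. The choice $G(z)=\|z\|^2/2$ gives the ordinary Voronoi diagram.

**Lemma 3.1.** *If $0<\varepsilon\le 1$ and $\|\nabla^2G(z)-I\|\le\varepsilon/2$ for all $z$, then (1) is an $\varepsilon$-description.*

### 3.2 A Multiscale Perturbation

Fix an integer $j$ with $2\le j\le m+1$. We will bound the number of sets of at most $j$ cells that have a common point. Put
$$q=10m,\qquad u=1/q,\qquad r_s=q^s\ \ (s\in\mathbb Z),\qquad \kappa=q^{-j(j-1)-2},$$
$$\theta=\frac{\kappa}{A_1q^3},\qquad \sigma=\frac{\varepsilon}{m^{A_2}\log^3K},$$
where $A_1$ and then $A_2$ are chosen as sufficiently large absolute constants. We use two standard facts. The first is a variant of a theorem of Erdős and Rogers [11], and the second comes from the centroid decomposition of a tree.

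**Lemma 3.2.** *(a) There is a set $Z\subset\mathbb R^m$ such that every ball of radius $1$ contains a point of $Z$ and every ball of radius $1+10u$ contains $O(m\log m)$ of them.*

*(b) Every rooted forest with $N$ nodes has a family of at most $N$ "canonical" paths with the following properties, where $\Gamma=1+\log N$. Each node lies on at most $\Gamma$ canonical paths. The path from any node to its root is a disjoint union of at most $\Gamma$ canonical paths.*

**The forest.** Call a scale $s$ *relevant* if $\theta^2\|c_k-c_l\|\le r_s\le\|c_k-c_l\|$ for some $k\ne l$. There are $O(j^2K^2)$ relevant scales. For each center $k$ and relevant scale $s$ we define a node $v_s(k)=(p,s)$ with $p\in r_sZ$. At the smallest relevant scale, $p$ is the point of $r_sZ$ nearest to $c_k$. At each later one, $p$ is the point of $r_sZ$ nearest to the point chosen at the preceding relevant scale. Ties are broken by a fixed rule.

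Each node determines the next one, which we call its parent. The nodes therefore form a rooted forest with $N=O(j^2K^3)$ nodes. Write $p_v$ and $r_v$ for the point and radius of node $v$. Summing a geometric series gives
$$\|c_k-p_v\|\le(1+2u)r_s\qquad\text{for }v=v_s(k).\tag{2}$$

**The bumps.** For a node $v$, consider the two disjoint shells on which $\|z-p_v\|/r_v$ lies in $[1+3u,1+6u]$ and in $[1+7u,1+10u]$. Select one that contains no more centers than the other. Its closed middle third, by radius, is the *transition zone* of $v$. This choice will keep the perturbations of different scales from accumulating.

Let $\psi_v$ be a smooth nonincreasing function of $\|z-p_v\|$ that equals $1$ on the ball enclosed by the transition zone and $0$ beyond the zone. Rescaling a fixed cutoff function gives
$$\nabla\psi_v(z)=-\mu_v(z)(z-p_v),\qquad 0\le\mu_v(z)=O(q/r_v^2),\qquad\|\nabla^2\psi_v(z)\|=O(q^2/r_v^2).\tag{3}$$
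For $v=v_s(k)$, inequality (2) and $u\le1/20$ imply
$$\psi_v=1\text{ and }\nabla\psi_v=0\text{ on }B(c_k,2ur_s),\qquad \operatorname{supp}\psi_v\subseteq B(c_k,3r_s).\tag{4}$$
For $w\in\mathbb R^m$ define the bump $h_{v,w}(z)=r_v\,\psi_v(z)\,w^T(z-p_v)$.

**The noise.** A *coefficient vector* $g$ consists of one vector $g_\pi\in\mathbb R^m$ for each canonical path $\pi$. Set
$$H_g=\sum_\pi\sum_{v\in\pi}h_{v,g_\pi},\qquad G(z)=\tfrac12\|z\|^2+H_g(z).$$
We draw $g$ with density proportional to $\exp(-\|g\|_1/\sigma)$, so its coordinates are independent Laplace variables. Call $g$ *admissible* if $\|\nabla^2H_g(z)\|\le\varepsilon/2$ for all $z$.

**Lemma 3.3.** *The vector $g$ is admissible with probability at least $3/4$.*

### 3.3 Counting Adjacent Cells

Fix a point $y$ that is not a center, and let $R=\min_k\|y-c_k\|$. Define the set of nearby centers and a truncated metric on it by
$$I(y)=\{k:\|y-c_k\|\le3R\},\qquad d(k,l)=\min\{\|c_k-c_l\|,\theta R\}.$$
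Nearby centers are at most $6R$ apart, so
$$d(k,l)\ge\theta\|c_k-c_l\|/6\qquad\text{for }k,l\in I(y).\tag{5}$$

The main lemma says that a short shift of $g$ can favor any small set of centers over all the others, while nearly preserving the score differences within the set. Let $V=2j^3\Gamma\sqrt m$.

**Lemma 3.4.** *Let $F\subseteq I(y)$ with $1\le|F|\le j$. There is a coefficient vector $g^F$ with $\|g^F\|_1\le V$ such that $\Phi(k)=(T_yH_{g^F})(c_k)$ satisfies:*

*(i) $|\Phi(i)-\Phi(i')|\le\frac\kappa8R\,d(i,i')$ for all $i,i'\in F$;*

*(ii) $\Phi(i)-\Phi(l)\ge\frac\kappa2R\,d(i,l)$ whenever $l\in I(y)\setminus F$ and $i\in F$ minimizes $\|c_i-c_l\|$.*

For $t>0$, the *near-winners* at $y$ are
$$W_t(y,g)=\{i\in I(y):\ S_y(l)-S_y(i)\le tR\,d(i,l)\text{ for all }l\in I(y)\}.$$
The tolerance is proportional to the distance between the competing centers, which lets one definition serve all scales. Set
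$$\eta=\frac{\sigma\kappa}{8V},\qquad M=\frac{30}{\eta\theta},\qquad\text{so that}\qquad100\le M\le m^{O(j^2)}L.$$

**Lemma 3.5.** *For each fixed $y$, the expected number of nonempty subsets of $W_\eta(y,g)$ with at most $j$ elements is at most $e$.*

It remains to show that a small set of points $y$, fixed in advance, detects every place where cells meet.

**Lemma 3.6.** *There is a set $Y$ of $O(K(57M)^m\log M)$ points, independent of $g$ and containing no center, with the following property. If $g$ is admissible, $|F|\ge2$, and the cells $P_i$ with $i\in F$ have a common point, then $F\subseteq W_\eta(y,g)$ for some $y\in Y$.*

Theorem 2.1 follows by summing Lemma 3.5 over $Y$, with $j=2$ for half-spaces and $j=m+1$ for faces.

## 4 Explaining $K$-Means Clusterings

We first return to the setting of [19], where the clustering is fixed and there is a budget $\alpha$ on the number of incorrectly explained points. An $\varepsilon$-description can only err on near-ties, and Bai et al. [3] showed by an exchange argument that optimal clusterings have few of these. We adapt their argument to get an error rate that does not depend on the number of data points.

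**Theorem 4.1.** *Consider an optimal $K$-means clustering of $n$ points in $\mathbb R^m$ with distinct cluster means, and let $0<\varepsilon\le1$. Every $\varepsilon$-description of the means explains all but $O(m^2\varepsilon\log(2/\varepsilon))\,n$ points correctly. Hence, for $0<\zeta<1$, the budget $\alpha=\zeta n$ can be met by a tiling of size $K(m\log K/\zeta)^{O(m)}$.*

In high dimension, Theorem 2.2 rules out a small tiling with a constant guarantee for every point. A guarantee on the total cost is still possible. We combine Theorem 2.1 with a random projection to very few dimensions, as in [21].

**Theorem 4.2.** *Let $X\subset\mathbb R^m$ be finite and let $t\ge2$ be an integer. For any centers $c_1,\dots,c_K$ there is a tiling of size $K(t\log K)^{O(t)}$ in which each point of $X$ lies in exactly one polyhedron, and*
$$\sum_k\sum_{x\in X\cap P_k}\|x-c_k\|^2\le100K^{4/t}\sum_{x\in X}\min_k\|x-c_k\|^2 .$$

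Neither bound depends on $m$. A large constant $t$ gives size $K\operatorname{polylog}K$, with a cost ratio that is an arbitrarily small power of $K$. For fixed $\gamma>0$ and large $K$, taking $t$ to be a small multiple of $\gamma\log K/\log\log K$ gives size $K^{1+\gamma}$ and ratio $(\log K)^{O(1/\gamma)}$.

## 5 Conclusion

In fixed dimension, a center-based clustering can be explained by one polyhedron per cluster, without gaps or overlaps, using a near-linear number of half-spaces. Only near-ties between centers are decided differently from the Voronoi diagram.

We do not know whether the factors of $\log K$ can be removed, and the exponent of $1/\varepsilon$ lies between about $m/4$ and $m$. We also leave open whether $o(K^2)$ half-spaces give a constant-factor $K$-means approximation in every dimension, and what can be achieved with small integer coefficients.

## A Appendix

### A.1 Proof of Lemma 3.1

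The cells cover $\mathbb R^m$, since some score is largest at each point. As $G$ is strictly convex, $\nabla G$ is injective. Two scores therefore agree only on a hyperplane, and the interiors of the cells are disjoint. By Taylor's theorem,
$$(1-\varepsilon/2)\|y-c_k\|^2\le2\big(G(y)-S_y(k)\big)\le(1+\varepsilon/2)\|y-c_k\|^2 .$$
For $y\in P_k$ and any $l$, this gives
$$\|y-c_k\|^2\le\frac{1+\varepsilon/2}{1-\varepsilon/2}\|y-c_l\|^2\le(1+\varepsilon)^2\|y-c_l\|^2.\qquad\blacksquare$$

### A.2 Proof of Lemma 3.2

(a) The torus $\mathbb R^m/4\mathbb Z^m$ has a $u$-net with $m^{O(m)}$ points. Take a Poisson process on the torus with mean $\nu$ in a ball of radius $1-u$. Its mean in a ball of radius $1+11u<2$ is at most $e^{1.1}\nu/0.9<4\nu$.

Around a given net point, the smaller ball is empty with probability $e^{-\nu}$. The larger ball has more than $8\nu$ points with probability at most $e^{4(e-1)\nu-8\nu}\le e^{-\nu}$. For a suitable $\nu=O(m\log m)$, some outcome avoids all these events. Its periodic lift to $\mathbb R^m$ is the required set $Z$.

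(b) In each tree, choose a node $v$ whose removal leaves components of at most half the size. Declare the path from $v$ to the root canonical. Then recurse on the components, each rooted at its top node.

There are at most $\Gamma$ levels of recursion, and the paths chosen at one level are disjoint. A path from a node to the root either avoids $v$ and is a root path of the top component, or consists of the new canonical path and at most one root path of a component. Both claims follow by induction. $\blacksquare$

### A.3 Proof of Lemma 3.3

We first show that any point $z$ lies in $O(m\log m\log K)$ transition zones. Let $a_s$ be the number of centers in $B(z,r_s)$, and suppose $z$ lies in the zone of a node at scale $s$.

The selected shell of that node contains $B(z,ur_s)=B(z,r_{s-1})$, and the other shell contains at least as many centers as the selected one. Both shells lie in $B(z,3r_s)$, and by (2) this ball contains a center. Hence
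$$a_{s+1}\ge\max\{1,2a_{s-1}\}.$$
Since $a_s$ is nondecreasing and at most $K$, this holds for at most $1+\log K$ scales of each parity. At each scale, Lemma 3.2(a) allows $O(m\log m)$ zones through $z$. This proves the claim.

The Hessian of $h_{v,w}$ vanishes outside the transition zone of $v$, and by (3) its norm is $O(q^2\|w\|)$ inside the zone. The vector $g$ has at most $mN$ coordinates, so $\|g\|_\infty\le\sigma\ln(4mN)$ with probability at least $3/4$. Each node lies on at most $\Gamma$ canonical paths. On this event, therefore, every $z$ satisfies
$$\|\nabla^2H_g(z)\|\le O(m\log m\log K)\cdot\Gamma q^2\sqrt m\,\sigma\ln(4mN)\le m^{O(1)}\sigma\log^3K .$$
This is at most $\varepsilon/2$ when $A_2$ is large enough. $\blacksquare$

### A.4 Proof of Lemma 3.4

**Construction.** Call an integer $s$ *bad* if two centers of $F$ have distance in $(r_{s-1},r_{s+1}]$. Each pair makes two integers bad, so at most $J=j(j-1)$ are bad. If $s$ is not bad, $F$ splits into classes such that distances within a class are at most $ur_s$ and distances between classes exceed $qr_s$. The smallest index in a class is its *leader*.

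Let $\Sigma$ be the set of relevant scales $s$ that are not bad and satisfy $r_s\le\theta R$. For $i\in F$ put
$$w_i=\frac{R\,(y-c_i)}{\|y-c_i\|^2},\qquad\text{so that}\qquad\|w_i\|\le1,\quad w_i^T(y-c_i)=R .$$
Define
$$f_s=\sum_{i\text{ a leader at }s}h_{v_s(i),w_i},\qquad f=\sum_{s\in\Sigma}f_s .$$

An index $i$ is a leader exactly when no earlier member of $F$ is within $ur_s$ of it. Thus the scales of $\Sigma$ at which $i$ leads are all relevant scales up to some bound, with at most $J$ exceptions. The corresponding nodes $v_s(i)$ form at most $J+1\le j^2$ paths in the forest.

Each of these paths is the difference of two root paths, the second possibly empty. Decompose both by Lemma 3.2(b), and add $w_i$ to the coefficients of the first and $-w_i$ to those of the second. This writes $f=H_{g^F}$ with $\|g^F\|_1\le j\cdot j^2\cdot2\Gamma\sqrt m=V$.

**One scale.** Fix $s\in\Sigma$, and write $r=r_s$ and $\varphi_s=T_yf_s$. By (4), the bumps in $f_s$ have disjoint supports. On the support of the bump of leader $i$, with $v=v_s(i)$ and $p=p_v$, differentiation gives
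$$\varphi_s(z)=r\psi_v(z)\,w_i^T(y-p)-r\mu_v(z)\,\big[w_i^T(z-p)\big]\big[(z-p)^T(y-z)\big].\tag{6}$$
By (2), $w_i^T(y-p)$ is within $2r$ of $R$. In the second term, write $y-z=(y-c_i)+(c_i-z)$. The contribution of $y-c_i$ is nonpositive, because $w_i$ is a positive multiple of $y-c_i$. The contribution of $c_i-z$ is $O(qr^2)$ by (3) and (4). We obtain three facts.

- **(A)** $\varphi_s\le r_sR+O(qr_s^2)$ everywhere.
- **(B)** On the points within $ur_s$ of a given class, $\varphi_s$ is constant, and its value is within $2r_s^2$ of $r_sR$.
- **(C)** $\varphi_s=0$ at distance more than $3r_s$ from all centers of $F$.

**Proof of (i).** We have $\Phi(k)=\sum_{s\in\Sigma}\varphi_s(c_k)$. Let $d=d(i,i')$. By (B), scale $s$ contributes to $\Phi(i)-\Phi(i')$ only if $i$ and $i'$ lie in different classes. In that case $r_s\le d$, and the contribution is at most $4r_s^2$ in absolute value. The total is at most $5d^2\le5\theta Rd\le\kappa Rd/8$.

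**Proof of (ii).** Let $\delta=\|c_i-c_l\|$ and $d=d(i,l)$. Scales with $ur_s\ge\delta$ contribute nothing to $\Phi(i)-\Phi(l)$, by (B). Every other scale in $\Sigma$ has $r_s\le qd$ and, by (A) and (B), contributes at least $-O(qr_s^2)$. These error terms sum to $O(q^3d^2)$.

Among the $J+1$ largest integers $s$ with $r_s\le d/q$, one is not bad. It satisfies $r_s\ge d/q^{J+2}=\kappa d$. By (5),
$$\delta\ge r_s\ge\kappa\theta\delta/6\ge\theta^2\delta,$$
so this scale is relevant and belongs to $\Sigma$. The center $c_l$ is at distance at least $\delta\ge qr_s$ from every center of $F$. By (B) and (C), this scale contributes at least $r_sR-2r_s^2$. Altogether,
$$\Phi(i)-\Phi(l)\ge\kappa Rd-O(q^3d^2)\ge\big(\kappa-O(q^3\theta)\big)Rd\ge\tfrac\kappa2Rd$$
when $A_1$ is large enough. $\blacksquare$

### A.5 Proof of Lemma 3.5

Fix $F\subseteq I(y)$ with $1\le|F|\le j$, and let $\tau=\sigma/V$. Replacing $g$ by $g+\tau g^F$ adds $\tau\Phi$ to the scores at $y$, and $\tau\kappa/8=\eta$. We claim that, for every $g$,
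$$F\subseteq W_\eta(y,g)\quad\Longrightarrow\quad F=W_{2\eta}(y,g+\tau g^F).\tag{7}$$

First let $i\in F$ and $l\in I(y)$. Let $i'$ be the member of $F$ nearest to $l$, so that $i'=l$ if $l\in F$. By Lemma 3.4 and the triangle inequality for $d$,
$$\tau\big(\Phi(l)-\Phi(i)\big)\le-4\eta R\,d(l,i')+\eta R\,d(i',i)\le\eta R\,d(l,i).$$
Since $i\in W_\eta(y,g)$, it follows that $i\in W_{2\eta}(y,g+\tau g^F)$.

Now let $l\in I(y)\setminus F$, with $i'$ as above. Before the shift, $S_y(i')-S_y(l)\ge-\eta R\,d(i',l)$. By Lemma 3.4(ii), this difference is at least $3\eta R\,d(i',l)$ after the shift. As $d(i',l)>0$, we get $l\notin W_{2\eta}(y,g+\tau g^F)$. This proves (7).

The shift $\tau g^F$ does not depend on $g$ and has $\ell_1$ norm at most $\sigma$. It therefore changes the density of $g$ by a factor of at most $e$, and (7) gives
$$\Pr[F\subseteq W_\eta(y,g)]\le e\,\Pr[F=W_{2\eta}(y,g)].$$
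The events on the right are disjoint for different $F$. Summing over $F$ proves the lemma. $\blacksquare$

### A.6 Proof of Lemma 3.6

**The test points.** Order the centers so that each is as far as possible from its predecessors. Let $\lambda_k$ be the distance from $c_k$ to its predecessors, with $\lambda_1=\infty$. The sequence $\lambda_k$ is nonincreasing.

For every $k\ge2$ and every $\rho'\in[\lambda_k/30,\,4M\lambda_k]$ that is an integer power of two, include in $Y$ a $(\rho'/M)$-net of $B(c_k,28\rho')$. By the volume bound, $(57M)^m$ points suffice for each net. Finally, remove any centers from $Y$.

**Choosing a test point.** Let $x\in\bigcap_{i\in F}P_i$. Let $c$ be a center nearest to $x$, and put $D=\|x-c\|$. By Lemma 3.1, the centers of $F$ lie within $2D$ of $x$. Let $\delta$ be the largest distance from $c$ to a center in $B(c,10D)$. Since $|F|\ge2$, both $D$ and $\delta$ are positive.

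Let $x^*$ be the point of the segment from $c$ to $x$ at distance $\rho=\min\{D,M\delta\}$ from $c$. Then $\delta/10\le\rho\le M\delta$. Voronoi cells are convex, so $c$ is also a nearest center to $x^*$.

Every center is within $\delta/4$ of a center $c_k$ with $\lambda_k>\delta/4$. Apply this to $c$ and to a center at distance $\delta$ from $c$. This gives two distinct centers at most $3\delta/2$ apart. The later one, $c_k$, satisfies
$$\delta/4<\lambda_k\le3\delta/2,\qquad\|c_k-c\|\le5\delta/4 .$$
Hence $\lambda_k/15\le\rho\le4M\lambda_k$ and $\|x^*-c_k\|\le14\rho$. The net for this $k$ with $\rho'\le\rho<2\rho'$ contains a point $y$ with $\|y-x^*\|\le\rho/M$. Its distance $R$ to the nearest center lies in $[0.99\rho,1.01\rho]$, so $y$ was not removed from $Y$.

**Verification.** If $x^*=x$, the centers of $F$ are within $2.01\rho$ of $y$. Otherwise $\delta=\rho/M$, and they are within $1.02\rho$ of $y$. In both cases $F\subseteq I(y)$. Every center of $I(y)$ is within $3R+1.01\rho\le10D$ of $c$, and so lies in $B(c,\delta)$.

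Let $i\in F$ and $l\in I(y)$. We claim that
$$S_{x^*}(l)-S_{x^*}(i)\le2(\rho/M)\|c_l-c_i\|.\tag{8}$$
The score difference at $x$ is at most zero, which settles the case $x^*=x$. Otherwise, note that $z\mapsto(T_cG)(z)$ has gradient $\nabla^2G(z)(c-z)$, whose norm is at most $2\delta=2\rho/M$ on $B(c,\delta)$. So the bound in (8) holds at $c$ as well as at $x$. Scores are affine in the point, so it holds at $x^*$.

Moving from $x^*$ to $y$ changes the score difference by $(\nabla G(c_l)-\nabla G(c_i))^T(y-x^*)$, which is at most $2(\rho/M)\|c_l-c_i\|$. With (5), we get
$$S_y(l)-S_y(i)\le\frac{5R}M\|c_l-c_i\|\le\frac{30}{M\theta}R\,d(i,l)=\eta R\,d(i,l).$$
Thus $F\subseteq W_\eta(y,g)$. $\blacksquare$

### A.7 Proof of Theorem 2.1

Count the pairs $(y,F)$ with $y\in Y$, $F\subseteq W_\eta(y,g)$ and $2\le|F|\le j$. By Lemma 3.5 and Markov's inequality, there are at most $4e|Y|$ of them with probability at least $3/4$. By Lemma 3.3, with probability at least $1/2$ this holds and $g$ is also admissible.

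Fix such a $g$. By Lemma 3.1, the cells form an $\varepsilon$-description. By Lemma 3.6, the number of sets of between $2$ and $j$ cells with a common point is at most
$$4e|Y|\le m^{O(j^2m)}KL^m\log L .$$

For (a), take $j=2$. If $P_k\cap P_l=\emptyset$, the inequality for $l$ in (1) is nowhere tight on $P_k$. As $P_k$ contains $c_k$ and so is nonempty, all such inequalities can be dropped. The size is therefore at most twice the number of intersecting pairs.

For (b), take $j=m+1$. A nonempty proper face of $P_k$ is obtained by turning some inequalities of (1) into equations, and at most $m$ of these equations suffice. The face is then the intersection of $P_k$ with at most $m$ other cells. So the same count bounds the number of proper faces. $\blacksquare$

### A.8 Proof of Theorem 2.2

(a) We use a hiding-set argument in the sense of [16]. Let $a=\lfloor m/2\rfloor$, $b=4\varepsilon$ and $\omega=8\sqrt\varepsilon\le1$. A ball of radius $\omega$ centered on the unit sphere of $\mathbb R^a$ covers at most a fraction $\omega^{a-1}$ of that sphere. So there is a set $U$ of $Q$ unit vectors with pairwise distances at least $\omega$. Take the $2Q$ centers $(v,0)$ and $(0,v)$, for $v\in U$, in $\mathbb R^a\times\mathbb R^a\subseteq\mathbb R^m$.

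Let $P$ be the cell of $(v,0)$. For $w\in U$ put $x_w=(v,(1+b)w)$. Its squared distances to $(v,0)$ and $(0,w)$ are $(1+b)^2$ and $1+b^2$. Since
$$(1+\varepsilon)^2(1+b^2)\le1+b^2+6\varepsilon<(1+b)^2,$$
we have $x_w\notin P$.

For $w\ne w'$, let $z$ be the midpoint of $x_w$ and $x_{w'}$. Its second block has norm
$$\xi\le(1+b)\sqrt{1-\omega^2/4}\le(1+b)(1-2b)\le1-b .$$
The squared distance from $z$ to $(v,0)$ is $\xi^2$. Its squared distance to any other center is at least
$$\min\{\xi^2+\omega^2,\ 1+(1-\xi)^2\}\ge\xi^2+2b>(1+\varepsilon)^2\xi^2 .$$
So $z$ lies in no other cell, and hence $z\in P$. No half-space of $P$ can then exclude both $x_w$ and $x_{w'}$, so $P$ needs at least $Q$ half-spaces. By symmetry, the same holds for the cell of $(0,v)$.

Now place $\lfloor K/(2Q)\rfloor$ copies of this configuration far apart, and put any remaining centers far from them. At least $K/2$ cells need $Q$ half-spaces each.

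(b) Let $r=1/(2+\varepsilon)$. Since $\sqrt2-r>(1+\varepsilon)r$, the cell $P_k$ contains $B(e_k,r)$. So each of its half-spaces $w^Tx\le b$, scaled to have $\|w\|=1$, satisfies $b\ge w_k+r$. The point $e_k+e_l$ satisfies this inequality strictly unless $w_l\ge r$, which holds for at most $r^{-2}$ indices $l$.

For each pair $k\ne l$, the point $e_k+e_l$ cannot be interior to both $P_k$ and $P_l$. Some half-space of one of these cells therefore fails to contain it strictly. Each half-space accounts for at most $r^{-2}$ pairs, so the size is at least $r^2\binom K2$. $\blacksquare$

### A.9 Proof of Theorem 4.1

Fix a cluster $C$ with mean $c$. Let $c'$ be the nearest other mean, at distance $\Delta$. The cells cover space, so an incorrectly explained point $x\in C$ lies in the cell of another mean. That mean is within $(1+\varepsilon)\|x-c\|$ of $x$, and in particular $\|x-c\|\ge\Delta/3$.

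We use the following observation twice. If all points of a nonempty finite set $E$ are at distance at least $r>0$ from a point $o$, then some nonempty $E'\subseteq E$ satisfies
$$\Big\|\sum_{x\in E'}(x-o)\Big\|\ge\frac{|E|\,r}{2m}.\tag{9}$$
Indeed, $\sum_{x\in E}\|x-o\|_1\ge|E|r$, and we can select the coordinate and sign that contribute most.

First let $E$ consist of the points of $C$ at distance at least $2\Delta/\sqrt\varepsilon$ from $c$. If $E$ is nonempty, apply (9) with $o=c'$ and $r=\Delta/\sqrt\varepsilon$. Assigning all of $C$ to $c'$ adds $|C|\Delta^2$ to the cost and frees a center. Using that center for $E'$ saves
$$\frac1{|E'|}\Big\|\sum_{x\in E'}(x-c')\Big\|^2\ge\frac{|E|\Delta^2}{4m^2\varepsilon}.$$
By optimality, $|E|\le4m^2\varepsilon|C|$.

Next let $E$ consist of the incorrectly explained points of $C$ with $r\le\|x-c\|<2r$. If $E$ is nonempty, apply (9) with $o=c$. Then $E'\ne C$, because the sum over $C$ is zero. Reassigning the points of $E'$ to other means adds at most $12\varepsilon r^2|E|$ to the cost. Moving $c$ to the mean of $C\setminus E'$ saves
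$$\frac1{|C\setminus E'|}\Big\|\sum_{x\in E'}(x-c)\Big\|^2\ge\frac{|E|^2r^2}{4m^2|C|}.$$
Hence $|E|\le48m^2\varepsilon|C|$.

The range from $\Delta/3$ to $2\Delta/\sqrt\varepsilon$ is covered by $O(\log(2/\varepsilon))$ intervals $[r,2r)$. Summing over intervals and clusters proves the first claim. For the second, apply Theorem 2.1(a) with $\varepsilon$ a small constant multiple of $\zeta^2/m^4$. $\blacksquare$

### A.10 Proof of Theorem 4.2

Let $c(x)$ be a center nearest to $x$, and let $\mathrm{cost}=\sum_{x\in X}\|x-c(x)\|^2$. Put $a=K^{-4/t}/e$. We need a linear map $\Pi$ from $\mathbb R^m$ onto $\mathbb R^{\min\{m,t\}}$ with
$$\|\Pi(c_k-c_l)\|^2\ge a\|c_k-c_l\|^2\ \text{ for all }k,l,\qquad\sum_{x\in X}\|\Pi(x-c(x))\|^2\le2\,\mathrm{cost}.$$

If $m\le t$, take the identity. Otherwise let $\Pi$ be a $t\times m$ matrix with independent Gaussian entries of mean $0$ and variance $1/t$. It is almost surely onto. The standard bound $\Pr[\chi_t^2\le at]\le(ea)^{t/2}=K^{-2}$ shows that the first condition fails with probability less than $1/2$. By Markov's inequality, the second fails with probability at most $1/2$. So a suitable $\Pi$ exists.

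Apply Theorem 2.1(a) with $\varepsilon=1$ to the points $\Pi c_k$, and let $P_k$ be the preimages of the resulting cells. They tile $\mathbb R^m$ and have size $K(t\log K)^{O(t)}$. If $x\in P_k$, then $\|\Pi(x-c_k)\|\le2\|\Pi(x-c(x))\|$, and so $\|\Pi(c_k-c(x))\|\le3\|\Pi(x-c(x))\|$. Therefore
$$\|x-c_k\|^2\le2\|x-c(x)\|^2+\frac{18}a\|\Pi(x-c(x))\|^2.\tag{10}$$

Finally, translate the tiling by a sufficiently small generic vector. Each point of $X$ then lies in exactly one cell, and that cell is the translate of one that contained the point before. Summing (10) bounds the new cost by $(2+36eK^{4/t})\,\mathrm{cost}\le100K^{4/t}\,\mathrm{cost}$. $\blacksquare$
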